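# Joint Prediction from Local Encoders Forces Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding world models have no decoder, so their encoders appear free to discard most of the state. We ask whether this freedom survives in the MA-JEPA architecture, where agents encode separately and a joint predictor forecasts each agent's next embedding. For almost every smooth dynamics of three or more agents, it does not. On bounded regions, an agent's reconstruction error is at most a constant times the excess loss of predicting one teammate, divided by the predictable variance of the target. The constant does not depend on the target encoder, which may even output a single bit. With two agents or with linear dynamics, no such constant exists. For pairwise interactions we give a necessary and sufficient condition, which every decaying analytic radial force satisfies. In the linear Gaussian model we classify the stop-gradient fixed points, and find that generically each is either lossless or completely collapsed.

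## 1 Introduction

A joint-embedding predictive architecture (JEPA) learns by predicting the embedding of a future observation. Kaplowitz et al. (2026) bring this idea to multi-agent control with MA-JEPA. Each agent encodes its own observations, and a joint predictor maps the resulting latents to every agent's next target embedding. One stated benefit is that the latents need not keep details that only a decoder would use. Their identification theorem concerns a different object, namely a single encoder of the joint observation that is also optimized through the target.

This leaves a question about the architecture itself. *What can an agent discard when its latent is used to predict a teammate's embedding?*

One expects the answer to depend on the target. If transitions are deterministic and the target reports one bit, then an encoder of the joint state needs one bit. The target is a moving average of the online encoder, so a coarse target and a coarse encoder could apparently sustain each other.

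We show that with local encoders the answer typically does not depend on the target. An agent cannot see where its teammates will move the next state, so it cannot tell which of its own details the target will register. It must keep all of them.

The contributions are as follows.

1. **A reconstruction inequality that is uniform over targets.** It holds for almost every dynamics of at least three agents and for no regular dynamics of two. It allows stochastic encoders of any width and extends to the cosine loss that MA-JEPA trains.
2. **An exact criterion for pairwise interactions.** The inequality holds for all targets if and only if it holds for plane waves.
3. **A classification of stop-gradient fixed points** in the Gaussian model of Kaplowitz et al., without whitening or their spectral condition.

## 2 Preliminaries

### 2.1 Local Encoders and Joint Prediction

There are $N$ agents with physical states $z^1,\dots,z^N\in\mathbb R^n$. These are independent with standard Gaussian law $\gamma$, and we also write $\gamma$ for its density. As in Kaplowitz et al., the observation map is absorbed into the encoder.

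A *local encoder* is any Markov kernel $s^l\sim q_l(\cdot\mid z^l)$ into a standard Borel space, sampled independently across agents. This includes deterministic embeddings and categorical latents. A *joint predictor* is any measurable function $J$ of $s=(s^1,\dots,s^N)$.

Fix a joint action and two agents $j\ne i$. Write $x=z^j$ for the agent under study and $u=z^i$ for its teammate. Let $r\in\mathbb R^{(N-2)n}$ collect the remaining states, and put $y=(u,r)$. The teammate's next state is
$$z^{i\prime}=F(x,u,r)+\varepsilon,$$
where $F$ is smooth and $\varepsilon$ is independent noise, possibly zero.

For a frozen target encoder $\bar h:\mathbb R^n\to\mathbb R^k$, let $\psi(w)=\mathbb E\,\bar h(w+\varepsilon)$. The squared prediction loss exceeds its full-information minimum by
$$\Delta=\mathbb E\,|J(s)-\psi(F(x,y))|^2 .$$
If the policy plays the fixed action with conditional probability at least $p_0$, the excess loss summed over agents is at least $p_0\Delta$. Actions may therefore depend on the state.

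### 2.2 Reconstructive Dynamics

For closed balls $\Omega,W\subset\mathbb R^n$ of positive radius, define
$$\mathrm{Rec}_\Omega=\inf_f\mathbb E\big[\,|x-f(s^j)|^2\;\big|\;x\in\Omega\big],\qquad \mathrm{Var}_W(\psi)=\min_{c\in\mathbb R^k}\frac1{|W|}\int_W|\psi-c|^2 .$$
The first quantity is the error of the best decoder that sees only agent $j$'s latent. The second measures how far the predictable part of the target is from collapse.

**Definition.** The map $F$ is *reconstructive* if for all $\Omega,W$ there is a finite $C=C(F,\Omega,W)$ such that
$$\mathrm{Var}_W(\psi)\,\mathrm{Rec}_\Omega\le C\,\Delta \tag{1}$$
for every $k$, every locally square-integrable Borel $\psi:\mathbb R^n\to\mathbb R^k$, all local encoders, and all joint predictors.

The constant is chosen before the target. It therefore applies throughout training, however the target moves.

## 3 Related Work

### 3.1 Identifiability of Joint-Embedding Models

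Klindt et al. (2026) show that Gaussian latents are recovered up to rotation, with a stability bound. Zhang et al. (2026) and Kaplowitz et al. (2026) extend this to actions under spectral separation. These results assume linear dynamics and an embedding as wide as the state, and they optimize through the target. Liu et al. (2026) allow nonlinear dynamics and preserve information through an entropy term. Mikulasch and Zenke (2026) obtain recovery by matching predictive distributions. Tan et al. (2026) give guarantees for fixed targets, which weaken when the quantity of interest barely moves the target. Analyses of stop-gradient training by Tang et al. (2023) and Ni et al. (2024) prove non-collapse for linear encoders.

Our conclusion is weaker in form than linear identifiability, since the decoder may be nonlinear. In exchange, it covers nonlinear dynamics, every width and every non-collapsed target, and it does not assume that training is near an optimum.

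### 3.2 Distributed Function Computation

The closest precedent is in information theory. Ahlswede and Csiszár (1981) showed that computing one bit from separated sources can cost as much as recovering a source. Han and Kobayashi (1987) and Kuzuoka and Watanabe (2015) classify finite-alphabet functions that are as costly to compute as their arguments are to recover. For continuous inputs, Abelson (1980) bounds the number of smooth messages needed, and Misra et al. (2011) derive high-resolution quantization asymptotics. These conditions and constants depend on the function being computed. In a JEPA that function is $\psi\circ F$ with $\psi$ learned, so we need one bound for all $\psi$.

Statements uniform over an outer function are known for products in finite groups (Gowers and Viola, 2015) and, qualitatively, for universally observable flows (McMahon, 1987). Our periodic counterexamples follow the idea of Körner and Marton (1979). Our notion of "almost every" follows Sauer et al. (1991).

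## 4 Theoretical Results

All proofs are in Appendix A.

**General dynamics.** Call $F$ *regular* if $u\mapsto F(x,u,r)$ is a diffeomorphism of $\mathbb R^n$ for all $x,r$. A small Euler step of a vector field with bounded derivative is regular.

**Theorem 1 (Three-agent threshold).** *Let $F$ be regular.*

*(a) If $N\ge3$, there is a finite-dimensional space $\mathcal P$ of bounded smooth maps with bounded derivatives, depending only on $n$ and $N$, such that $F+P$ is reconstructive for Lebesgue-almost every $P\in\mathcal P$.*

*(b) If $N=2$, then $F$ is not reconstructive.*

**Pairwise interactions.** Suppose that agent $j$ acts on its teammate through an additive term:
$$F(x,u,r)=K(x,u)+H(u,r). \tag{2}$$
Assume that $K$ is real analytic and that $\partial_x^3K$ grows at most polynomially. Assume also that the other agents can move the teammate in every direction:

**(M)** For all $x,w\in\mathbb R^n$ there is $(u,r)$ with $F(x,u,r)=w$ and $\operatorname{rank}\partial_rH(u,r)=n$.

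**Theorem 2 (Exact criterion).** *Under these assumptions, $F$ is reconstructive if and only if, for all $x\neq\tilde x$ and all nonzero $\xi,v\in\mathbb R^n$, neither of the functions*
$$u\mapsto\langle\xi,K(\tilde x,u)-K(x,u)\rangle,\qquad u\mapsto\langle\xi,\partial_xK(x,u)v\rangle \tag{3}$$
*is constant. If one of them is constant, (1) already fails within the family of plane waves $\psi(w)=e^{\mathrm i\omega\langle\xi,w\rangle}\in\mathbb C=\mathbb R^2$.*

Sufficiency does not use the growth assumption, and necessity does not use (M). In particular, no linear $F$ is reconstructive, even if every coordinate of $x$ affects the teammate.

**The trained objective.** MA-JEPA uses a cosine loss, categorical latents, and SIGReg, which pushes embeddings toward a standard Gaussian (Balestriero and LeCun, 2025). Let
$$\mathcal L_{\cos}=\mathbb E\big[1-\cos\big(J(s),\bar h(z^{i\prime})\big)\big],$$
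and let $\mathcal L^\star_{\cos}$ be its minimum over predictors that see the full state. We use the convention $0/|0|=0$.

**Corollary 3 (Cosine loss and latent size).** *Let $F$ be reconstructive. The following hold with constants depending only on $F,\Omega,W$.*

*(a) If $\varepsilon=0$ and $\bar h(z^i)\sim\mathcal N(0,I_k)$ for some $k\ge1$, then*
$$\mathrm{Rec}_\Omega\le C\,\mathcal L_{\cos}.$$

*(b) For general noise, let $\psi(w)=\mathbb E\,(\bar h/|\bar h|)(w+\varepsilon)$. If $|\psi|\ge\mu>0$, then*
$$\mu\,\mathrm{Var}_W(\psi/|\psi|)\,\mathrm{Rec}_\Omega\le C\,(\mathcal L_{\cos}-\mathcal L^\star_{\cos}).$$

*(c) If $s^j$ takes at most $M$ values, then $\Delta\ge c\,\mathrm{Var}_W(\psi)\,M^{-2/n}$ for every $\psi$.*

There is also a bound in the other direction. If $\psi\circ F$ is Lipschitz, evaluating it at the decoded states gives
$$\inf_J\Delta\le\mathrm{Lip}(\psi\circ F)^2\sum_l\mathbb E\,\big|z^l-\mathbb E[z^l\mid s^l]\big|^2 .$$
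The optimal excess loss is thus bounded above and below by reconstruction errors.

**The linear Gaussian model.** The model of Kaplowitz et al. is linear, so some targets do permit lossy encoders. The remaining question is whether a lossy encoder can serve as its own target.

Let $A$ be a joint action that is independent of $z$ and takes finitely many values, each with positive probability. Let
$$z'\mid z,A=a\ \sim\ \mathcal N(B_az,\ I-B_aB_a^\top).$$
Assume that $N\ge2$, that $\|B_a\|_{\rm op}<1$, and that all $n\times n$ blocks $B_a^{il}$ are invertible.

Call encoders $h_l\in L^2(\gamma;\mathbb R^k)$ *self-consistent* if every $\mathbb E[h_i(z^{i\prime})\mid z,A=a]$ is almost surely a function of $(h_l(z^l))_{l\le N}$. Borel injections attain the full-information loss. Self-consistency therefore says exactly that the encoders minimize the squared loss against frozen copies of themselves.

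**Theorem 4 (Stop-gradient fixed points).** *The encoders are self-consistent if and only if there are subspaces $G_l\subseteq\mathbb R^n$ such that*

- *$B_a^{il}G_l=G_i$ for all $a,i,l$, and*
- *$h_l(z^l)$ and $z^l\bmod G_l$ determine each other almost surely, for every $l$.*

*For almost every $(B_a)$, self-consistent encoders are therefore either all constant or all injective, up to null sets.*

## 5 Method

### 5.1 Reduction to Pairs of States

The cost of confusing two states of agent $j$ is
$$\mathcal E_\psi(x,\tilde x)=\mathbb E_y\,|\psi(F(x,y))-\psi(F(\tilde x,y))|^2 .$$
We seek, for all $\Omega,W$, a constant $c>0$ independent of $\psi$ such that
$$\mathcal E_\psi(x,\tilde x)\ge c\,|x-\tilde x|^2\,\mathrm{Var}_W(\psi)\qquad(x,\tilde x\in\Omega). \tag{4}$$
This is a spectral gap estimate for the move from the actual successor $F(x,y)$ to the counterfactual successor $F(\tilde x,y)$.

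**Lemma 5.** *If (4) holds for all locally square-integrable Borel $\psi$, then $F$ is reconstructive. If $F$ is reconstructive, then (4) holds for all bounded continuous $\psi$.*

### 5.2 From Counterfactual Moves to Translations

To treat near and distant pairs together, write $\tilde x=x+tv$ with $|v|=1$ and $t\ge0$, and set $\theta=(x,v,t)$. Then
$$F(\tilde x,y)=F(x,y)+tD_\theta(y),\qquad D_\theta(y)=\int_0^1\partial_xF(x+\tau tv,y)\,v\,d\tau .$$
The map $D_\theta$ remains smooth at $t=0$. We write $\mathcal E_\psi(\theta)=\mathcal E_\psi(x,x+tv)$.

Say that **condition (T)** holds at $(\theta_0,w_0)$ if there are an open ball $V_0$ centered at $w_0$, an open ball $U\subset\mathbb R^n$, a smooth family of maps $d_\theta:U\to\mathbb R^n$, and $c>0$, with two properties:

- The map $d_{\theta_0}$ sends no nonempty open set into an affine hyperplane.
- For all $\theta$ near $\theta_0$ and all $\psi$,
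$$\mathcal E_\psi(\theta)\ge c\int_U\int_{V_0}|\psi(w+t\,d_\theta(b))-\psi(w)|^2\,dw\,db. \tag{5}$$

In (5), the position $w$ and the displacement vary independently. A third agent supplies the degrees of freedom for this. With two agents, the position determines the displacement.

**Lemma 6.** *If (T) holds at every $(\theta_0,w_0)$, then (4) holds for all locally square-integrable Borel $\psi$.*

## 6 Examples and Ablations

### 6.1 Examples

**Radial forces.** Let $N\ge3$ and
$$F=Lz^i+\sum_{l\ne i}\phi(|z^l-z^i|)\,(z^l-z^i).$$
Here $L$ is invertible, and $\phi\not\equiv0$ is even and real analytic with $\sigma\phi(\sigma)\to0$ as $\sigma\to\infty$. Every such system is reconstructive, for every pair $j\ne i$ (Appendix A.5). An example is the soft repulsion $\phi(\sigma)=-e^{-\sigma^2}$.

**An explicit constant.** Suppose agent $j$ sets mixing weights, so that $F=\sum_{l\ne j}\alpha_l(x)z^l$ with $\alpha_l\ge0$ and $|\alpha|=1$. The two successors are then standard Gaussians with correlation $\langle\alpha(x),\alpha(\tilde x)\rangle$. The Hermite expansion gives
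$$\mathcal E_\psi(x,\tilde x)\ge|\alpha(x)-\alpha(\tilde x)|^2\,\mathrm{Var}_\gamma(\psi).$$
The proof of Lemma 5, without conditioning on $\Omega$, then yields
$$\mathrm{Var}_\gamma(\psi)\;\mathbb E\,\big|\alpha(x)-\mathbb E[\alpha(x)\mid s^j]\big|^2\le\Delta$$
in every dimension.

**Correlated states.** The proofs of reconstructivity integrate over only a compact set of $y$. By comparing densities, they extend to any state density that is bounded below on compact sets and has a locally bounded $x$-marginal. The constant then also depends on that density.

### 6.2 Ablations

**Without separate encoders.** An encoder of the joint state with $M$ values attains $\Delta\le M^{-2}$ for any $\psi$ into $[-1,1]$, by rounding $\psi\circ F$. If $\psi$ is two-valued, one bit gives $\Delta=0$. By Corollary 3(c), local encoders need order $\Delta^{-n/2}$ values in both cases. In the Gaussian model, the lossy joint encoder $zz^\top$ is self-consistent for every $(B_a)$.

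**Without the joint predictor.** Suppose each agent in the Gaussian model predicts only from its own latent and the action. Then the lossy encoder $z^lz^{l\top}$ is a fixed point, because
$$\mathbb E[z^{l\prime}z^{l\prime\top}\mid z^l,A=a]=B_a^{ll}z^lz^{l\top}B_a^{ll\top}+\text{const}.$$
Theorem 4 rules this encoder out once the joint loss also trains the local encoders. This gives one precise role for the "JEPA route" gradient that Kaplowitz et al. ablate, although it does not predict their win rates.

## 7 Conclusion and Future Work

For typical dynamics of three or more agents, predicting any non-collapsed embedding of a teammate requires a latent from which the agent's own state can be decoded. A coarser target does not remove this requirement. Observation details outside the interacting state can still be discarded.

The results concern population losses and encoders of the current state, and recurrent histories need a separate analysis. The general constants come from compactness and may be large. The two-agent counterexample concerns one teammate and one joint action. We do not know whether several actions restore (1), or whether generic two-agent systems satisfy a Hölder version of it.

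## Appendix A. Proofs of Theoretical Results

Constants $c,C$ may change from line to line. They never depend on $\psi$, $k$, the encoders, or the predictor. We write $\mathbb B(w,\rho)$ for an open ball.

### A.1 Proof of Lemma 5

*From (4) to (1).* Assume $\Delta<\infty$ and condition on $x\in\Omega$. The pair $(x,s^j)$ remains independent of $y$ and the other latents. Draw $\tilde x$ from the conditional law of $x$ given $s^j$, independently of everything else given $s^j$. Then $\mathbb E|x-\tilde x|^2=2\,\mathrm{Rec}_\Omega$, and $y$ is independent of $(x,\tilde x)$.

Given $(y,s)$, the vectors $\psi(F(x,y))$ and $\psi(F(\tilde x,y))$ are independent and identically distributed, and $J(s)$ is constant. Their mean squared difference is twice their variance, which is at most twice their mean squared distance from $J(s)$. Hence
$$2c\,\mathrm{Rec}_\Omega\,\mathrm{Var}_W(\psi)\le\mathbb E\,\mathcal E_\psi(x,\tilde x)\le 2\Delta/\gamma(\Omega).$$

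*From (1) to (4).* Fix $x_0\neq x_1$ in $\Omega$ and a ball $\Omega'$ containing $\Omega$ in its interior. Set $s^j=x-x_1+x_0$ when $|x-x_1|<\delta$, and $s^j=x$ otherwise. Let the other encoders be the identity, and take $J=\psi(F(s^j,y))$.

Write $v_\delta=|\mathbb B(0,\delta)|$. For bounded continuous $\psi$, as $\delta\to0$,
$$\frac{\Delta}{v_\delta}\to\gamma(x_1)\,\mathcal E_\psi(x_0,x_1),\qquad\frac{\gamma(\Omega')\,\mathrm{Rec}_{\Omega'}}{v_\delta}\to\frac{\gamma(x_0)\gamma(x_1)}{\gamma(x_0)+\gamma(x_1)}\,|x_0-x_1|^2 .$$
Apply (1) on $\Omega'$. The density $\gamma$ is bounded above and below on $\Omega$, so (4) follows. ∎

In this construction $\mathrm{Rec}_{\Omega'}\asymp\delta^n$ and $\Delta=O(\delta^n)$. The power of $\Delta$ in (1) therefore cannot be raised.

### A.2 Proof of Lemma 6

We use a standard change of variables.

**Lemma 7.** *Let $\Gamma_\theta$ be a smooth family of maps from an open set $O\subset\mathbb R^p$ to $\mathbb R^q$. Suppose $\Gamma_{\theta_0}$ has surjective derivative at $b_0\in O$. Then there are $c,\eta>0$ such that, for all $\theta$ near $\theta_0$ and all Borel $f\ge0$,*
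$$\int_O f(\Gamma_\theta(b))\,db\ge c\int_{\mathbb B(\Gamma_{\theta_0}(b_0),\eta)}f .$$

*Proof.* Append $p-q$ linear coordinates so that the derivative at $(\theta_0,b_0)$ becomes invertible. By the inverse function theorem with parameters, the extended map is a diffeomorphism on a fixed ball for all $\theta$ near $\theta_0$. Its Jacobian is uniformly bounded, and its image contains a fixed product of balls around its value at $(\theta_0,b_0)$. Change variables and integrate out the appended coordinates. ∎

Now fix $(\theta_0,w_0)$. Write $V_0=\mathbb B(w_0,3\rho)$ and $T=t_0+1$. Let $\|\cdot\|_\sigma$ denote the norm of $L^2(\mathbb B(w_0,\sigma))$, and put $\delta_p\psi=\psi(\cdot+p)-\psi$. Shrink $U$ and the neighborhood of $\theta_0$ so that $t\le T$ and $T\operatorname{diam}d_\theta(U)\le\rho/n$.

*Differences of displacements.* Let $e(b)=\|\delta_{td_\theta(b)}\psi\|_{3\rho}$. By (5), $\int_Ue^2\le C\mathcal E_\psi(\theta)$. For $p=t(d_\theta(b)-d_\theta(b'))$ we have the identity
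$$\delta_p\psi(w)=\delta_{td_\theta(b)}\psi(w)-\delta_{td_\theta(b')}\psi(w+p).$$
Since $|p|\le\rho/n$, it gives $\|\delta_p\psi\|_{2\rho}\le e(b)+e(b')$.

Define $\Gamma_\theta=\sum_{m=1}^n(d_\theta(b_m)-d_\theta(b'_m))$ on $U^{2n}$. Composing $n$ such translations, whose partial sums have length at most $\rho$, gives
$$\|\delta_{t\Gamma_\theta}\psi\|_\rho\le\sum_{m=1}^n\big(e(b_m)+e(b'_m)\big). \tag{6}$$

*All short translations.* The ranges of the derivatives of $d_{\theta_0}$ over $U$ span $\mathbb R^n$, since otherwise $d_{\theta_0}(U)$ would lie in an affine hyperplane. Choose $b_1^0,\dots,b_n^0\in U$ at which these ranges already span. At the point $b_m=b_m'=b_m^0$, the map $\Gamma_{\theta_0}$ vanishes and has surjective derivative. Square (6), integrate over $U^{2n}$, and apply Lemma 7. For $\theta$ near $\theta_0$ we obtain
$$\int_{|\zeta|<\eta}\|\delta_{t\zeta}\psi\|_\rho^2\,d\zeta\le C\,\mathcal E_\psi(\theta). \tag{7}$$
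Decrease $\eta$ so that $T\eta\le\rho/4$.

*Passing to a fixed scale.* This step is the chaining argument familiar from nonlocal Poincaré inequalities (Bourgain et al., 2001; Ponce, 2004). For $t>0$ let $M=\lceil T/t\rceil$, so that $T\le Mt\le2T$. For $|\zeta|<\eta$ we have $Mt|\zeta|\le\rho/2$, and telescoping gives
$$\|\delta_{Mt\zeta}\psi\|_{\rho/2}\le M\|\delta_{t\zeta}\psi\|_\rho .$$
Let $V=\mathbb B(w_0,T\eta/2)$. Substituting $p=Mt\zeta$ and using (7),
$$2|V|^2\,\mathrm{Var}_V(\psi)=\int_V\int_V|\psi(w)-\psi(w')|^2\le\int_{|p|<Mt\eta}\|\delta_p\psi\|^2_{\rho/2}\,dp\le(Mt)^nM^2C\,\mathcal E_\psi(\theta).$$
Hence $t^2\,\mathrm{Var}_V(\psi)\le C\mathcal E_\psi(\theta)$ for all $\theta$ near $\theta_0$. The case $t=0$ is trivial.

*Covering.* Keep $\theta_0$ fixed and cover $W$ by finitely many such balls $V$ centered in $W$. Their intersection graph is connected because $W$ is. If two of them overlap, the means $m_V,m_{V'}$ of $\psi$ satisfy
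$$|V\cap V'|\,|m_V-m_{V'}|^2\le2|V|\,\mathrm{Var}_V(\psi)+2|V'|\,\mathrm{Var}_{V'}(\psi).$$
It follows that $\mathrm{Var}_W(\psi)\le C\sum_V\mathrm{Var}_V(\psi)$. Thus $t^2\,\mathrm{Var}_W(\psi)\le C\mathcal E_\psi(\theta)$ on a neighborhood of $\theta_0$. Finitely many such neighborhoods cover the compact set $\Omega\times S^{n-1}\times[0,\operatorname{diam}\Omega]$, which proves (4). ∎

### A.3 Proof of Theorem 1

*A sufficient condition.* Suppose that $F(x_0,y_0)=w_0$ and that $y\mapsto(F(x_0,y),D_{\theta_0}(y))$ has surjective derivative at $y_0$. Apply Lemma 7 to $y\mapsto(F(x,y),D_\theta(y))$ on a bounded neighborhood of $y_0$, where the Gaussian density is bounded below, with
$$f(w,b)=|\psi(w+tb)-\psi(w)|^2 .$$
This gives (T) with $d_\theta(b)=b$. By Lemmas 5 and 6, it suffices to find such a $y_0$ for every $(\theta_0,w_0)$.

*The perturbations.* Let $N\ge3$, and let $r^{(1)}$ denote the first $n$ coordinates of $r$. Fix distinct points $r_1,\dots,r_{3n+1}$. Choose smooth $\mathbb R^n$-valued maps $\chi_m$ with disjoint compact supports such that $\chi_m(r)=r^{(1)}-r_m^{(1)}$ near $r_m$. For a tuple $\Lambda=(\Lambda_{m\alpha})_{1\le m\le3n+1,\,0\le\alpha\le n}$ of $n\times n$ matrices, set
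$$P_\Lambda(x,r)=\sum_m\Lambda_m(x)\chi_m(r),\qquad\Lambda_m(x)=\Lambda_{m0}+\sum_{\alpha=1}^n\tanh(x_\alpha)\Lambda_{m\alpha}.$$
These maps form the space $\mathcal P$.

Given $(\theta,w)$, let $u_m$ solve $F(x,u_m,r_m)=w$. By regularity, $u_m$ is smooth in $(x,w)$. Since $P_\Lambda(x,r_m)=0$, it solves the same equation for $F+P_\Lambda$. At $(u_m,r_m)$, the Jacobian of the perturbed pair $(F,D_\theta)$ in the variables $(u,r^{(1)})$ is
$$\begin{pmatrix}\partial_uF&\partial_{r^{(1)}}F+\Lambda_m(x)\\ \partial_uD_\theta&\partial_{r^{(1)}}D_\theta+\sum_{\alpha\ge1}\sigma_\alpha\Lambda_{m\alpha}\end{pmatrix},\qquad\sigma_\alpha=v_\alpha\int_0^1\operatorname{sech}^2(x_\alpha+\tau tv_\alpha)\,d\tau .$$
The block $\partial_uF$ is invertible. The Jacobian is therefore invertible exactly when the Schur complement $S_m$ of that block is.

*Counting dimensions.* Some $\sigma_\alpha$ is nonzero, because $v\ne0$. Varying the corresponding $\Lambda_{m\alpha}$, while adjusting $\Lambda_{m0}$ to keep $\Lambda_m(x)$ fixed, moves $S_m$ arbitrarily and leaves the other complements unchanged. Allowing $t\in\mathbb R$, the map
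$$(\Lambda,\theta,w)\mapsto(S_1,\dots,S_{3n+1})$$
is thus a submersion.

The tuples in which every $S_m$ is singular form a finite union of submanifolds of codimension at least $3n+1$, and so does their preimage. The variables $(\theta,w)$ range over a manifold of dimension $3n$. The preimage therefore has smaller dimension than the space of $\Lambda$, and its projection to that space is a null set. For any $\Lambda$ outside this set and any $(\theta,w)$, some $S_m$ is invertible. This proves (a).

*Two agents.* Fix $x_0\ne x_1$ and let $\Phi=F(x_1,\cdot)\circ F(x_0,\cdot)^{-1}$. We construct almost invariant functions for $\Phi$. Their existence is in the spirit of Rokhlin's lemma and Schmidt (1981), but a direct proof is short.

Let $g$ be a continuous centered Gaussian field on $\mathbb R^n$ with covariance $\exp(-|w-w'|^2/\ell^2)$. Put
$$Z=M^{-1/2}\sum_{m=0}^{M-1}g\circ\Phi^m,\qquad\psi=e^{\mathrm iZ}.$$
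Since $Z\circ\Phi-Z=M^{-1/2}(g\circ\Phi^M-g)$, we have $\mathbb E_g\,\mathcal E_\psi(x_0,x_1)\le2/M$.

All covariances are nonnegative, so $\operatorname{Var}Z(w)\ge1$. For almost every $(w,w')$ the two orbit segments of length $M$ are disjoint, and then $\operatorname{Cov}(Z(w),Z(w'))\to0$ as $\ell\to0$. Moreover,
$$\mathbb E_g\,\mathrm{Var}_W(\psi)=\frac1{|W|^2}\int_W\int_W\Big(1-e^{-\operatorname{Var}(Z(w)-Z(w'))/2}\Big)\,dw\,dw' .$$
By Fatou's lemma, this has lower limit at least $1-e^{-1}>1/2$ as $\ell\to0$. For small $\ell$, some realization therefore satisfies $\mathcal E_\psi(x_0,x_1)<(5/M)\,\mathrm{Var}_W(\psi)$. Since $M$ is arbitrary, (4) fails for bounded continuous functions, and Lemma 5 gives (b). ∎

Without noise, these counterexamples are themselves target encoders. With Gaussian noise, approximate them boundedly and pointwise by trigonometric polynomials, each of which is the $\psi$ of some target.

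### A.4 Proof of Theorem 2

Under (2), $D_\theta$ depends only on $u$ and is analytic in $u$. The criterion (3) says that $\langle\xi,D_\theta\rangle$ is nonconstant for every $\theta$ and every $\xi\ne0$. Its two parts correspond to $t>0$ and $t=0$.

*Sufficiency.* Given $(\theta_0,w_0)$, take $(u_0,r_0)$ from (M). The map $(u,r)\mapsto(F(x_0,u,r),u)$ has surjective derivative there. Lemma 7 with
$$f(w,b)=|\psi(w+tD_\theta(b))-\psi(w)|^2$$
gives (5) with $d_\theta=D_\theta$. A nonconstant analytic function is nonconstant on every nonempty open set, so (T) holds. Lemmas 5 and 6 apply.

*Necessity for a distinct pair.* Suppose $\langle\xi,K(\tilde x,u)-K(x,u)\rangle\equiv\beta$. Choose $\omega\ne0$ with $\omega\beta\in2\pi\mathbb Z$. The plane wave $e^{\mathrm i\omega\langle\xi,w\rangle}$ has $\mathcal E_\psi(x,\tilde x)=0$ and positive variance, so (4) fails.

*Necessity for an infinitesimal pair.* Suppose $\langle\xi,\partial_xK(x,u)v\rangle\equiv\beta$ with $|v|=1$. Put $x_\pm=x\pm tv/2$. Taylor's theorem and the growth assumption give
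$$\langle\xi,K(x_+,u)-K(x_-,u)\rangle=t\beta+R_t(u),\qquad\mathbb E\,R_t(u)^2=O(t^6).$$
Take $\omega=1$ if $\beta=0$, and $\omega=2\pi/(t\beta)$ otherwise. The plane wave then satisfies
$$\mathcal E_\psi(x_-,x_+)\le\omega^2\,\mathbb E R_t^2=O(t^4).$$
Its variance on $W$ is a positive constant in the first case, and tends to $1$ in the second by the Riemann–Lebesgue lemma. This contradicts (4) as $t\to0$.

The proof of Lemma 5 uses the same $\psi$ in (1) and (4). In both cases, (1) therefore fails for plane waves. ∎

### A.5 Radial Forces

The map $\mathsf K(b)=\phi(|b|)b$ is analytic and bounded, and $K(x,u)=\mathsf K(x-u)$. For $|v|=1$ and $\sigma\in\mathbb R$,
$$\mathsf K'(\sigma v)=f_1(\sigma)\,vv^\top+f_2(\sigma)\,(I-vv^\top),\qquad f_1=(\sigma\phi)',\quad f_2=\phi .$$

Neither $f_1$ nor $f_2$ is periodic or constant. For $f_2$ this holds because $\phi\not\equiv0$ tends to zero. If $f_1$ were periodic, then $\sigma\phi$ would be a linear function plus a periodic one, and its decay would force $\phi\equiv0$.

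At $u=x-\sigma v$, the eigenvalues of $-\partial_uD_\theta$ are among the numbers $\int_0^1f_m'(\sigma+\tau t)\,d\tau$ for $m=1,2$. These are analytic in $\sigma$ and not identically zero. Hence $\partial_uD_\theta$ is invertible somewhere, which gives (3).

For (M), choose $b$ with $\mathsf K'(b)$ invertible, and place every remaining agent at $u+b$. Then $\partial_rH$ has rank $n$, and
$$F=Lu+\mathsf K(x-u)+(N-2)\mathsf K(b).$$
As a function of $u$, this is a bounded continuous perturbation of an invertible linear map. It is onto by Brouwer's theorem. ∎

### A.6 Proof of Corollary 3

Let $\hat J=J/|J|$. Vectors $p,q$ in the unit ball satisfy $1-\langle p,q\rangle\ge\frac12|p-q|^2$.

(a) Put $\psi=\bar h/|\bar h|$, so that $\mathbb E|\hat J-\psi(F)|^2\le2\mathcal L_{\cos}$. Choose $W$ with $\gamma(W^c)\le1/8$, and let $m$ be the mean of $\psi$ on $W$. Under $\gamma$, the function $\psi$ is a centered unit vector. Since the density $\gamma$ is at most $1$,
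$$1\le\int|\psi-m|^2\,d\gamma\le|W|\,\mathrm{Var}_W(\psi)+\tfrac12 .$$
Thus $\mathrm{Var}_W(\psi)\ge1/(2|W|)$, and (1) applies.

(b) We have $\mathcal L^\star_{\cos}=1-\mathbb E|\psi(F)|$. With $\hat\psi=\psi/|\psi|$,
$$\mathcal L_{\cos}-\mathcal L^\star_{\cos}=\mathbb E\Big[|\psi(F)|\,\big(1-\langle\hat J,\hat\psi(F)\rangle\big)\Big]\ge\frac\mu2\,\mathbb E|\hat J-\hat\psi(F)|^2 .$$
Apply (1) to $\hat\psi$.

(c) A decoder takes at most $M$ values. For small $c_1=c_1(\Omega)$, any $M$ balls of radius $c_1M^{-1/n}$ carry at most half of the conditional mass on $\Omega$. Hence $\mathrm{Rec}_\Omega\ge\frac12c_1^2M^{-2/n}$, and (1) applies. ∎

### A.7 Proof of Theorem 4

*Periods.* The noise of agent $i$ under action $a$ has covariance $\Sigma=I-\sum_lB_a^{il}B_a^{il\top}$, with $0\prec\Sigma\prec I$. Let $\gamma_\Sigma$ be its density and put $\psi_{a,i}=\gamma_\Sigma*h_i$. The ratio $\gamma_\Sigma(\cdot-w)/\gamma$ is bounded, locally uniformly in $w$. So $\psi_{a,i}$ is finite and continuous, and
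$$\mathbb E[h_i(z^{i\prime})\mid z,A=a]=\psi_{a,i}\Big(\sum_lB_a^{il}z^l\Big). \tag{8}$$

Let $G_i=\{p:h_i(\cdot+p)=h_i\text{ a.e.}\}$. Every element of $G_i$ is a period of $\psi_{a,i}$. Conversely, if $p$ is a period of $\psi_{a,i}$, then the two-sided Laplace transform of $(h_i(\cdot+p)-h_i)\gamma_\Sigma$ converges absolutely and vanishes everywhere, so $p\in G_i$. Thus $G_i$ is exactly the period group of $\psi_{a,i}$, and in particular it is closed.

*The period groups are subspaces.* Assume self-consistency. Shifting $z^l$ by $p\in G_l$ leaves (8) unchanged almost everywhere, and hence everywhere. So $B_a^{il}G_l\subseteq G_i$.

Let $E$ be the largest subspace contained in $G_i$. By the structure of closed subgroups of $\mathbb R^n$, some neighborhood of $0$ meets $G_i$ only in $E$. The matrix $B_a^{ii}$ is an invertible strict contraction, and it maps $E$ onto $E$. If $p\in G_i\setminus E$, its iterates under $B_a^{ii}$ stay in $G_i\setminus E$ and tend to $0$, which is impossible. Hence $G_i=E$. Since all blocks are invertible, the $G_l$ have equal dimensions and $B_a^{il}G_l=G_i$.

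*Nothing else is discarded.* Fix $j\ne i$, and let $x,\tilde x$ be conditionally independent copies of $z^j$ given $h_j(z^j)$. The sum $\sum_{l\ne j}B_a^{il}z^l$ has a positive density. Self-consistency, Fubini's theorem and continuity then give, almost surely,
$$\psi_{a,i}(B_a^{ij}x+w)=\psi_{a,i}(B_a^{ij}\tilde x+w)\qquad\text{for all }w .$$
So $B_a^{ij}(x-\tilde x)\in G_i$, which means $x-\tilde x\in G_j$. Therefore $h_j(z^j)$ determines $z^j\bmod G_j$. By the definition of $G_j$ and Fubini's theorem, $h_j$ is also almost everywhere a function of $z^j\bmod G_j$.

*Converse.* If subspaces as in the statement exist, then $\psi_{a,i}$ is invariant along $G_i$. The right side of (8) depends only on the classes $z^l\bmod G_l$, and the encoders determine these.

*Generic matrices.* The subspace $G_1$ is invariant under $B_a^{11}$ and $B_a^{12}B_a^{21}$. Failure of these two matrices to generate the full matrix algebra is an algebraic condition. It is a proper condition, because a diagonal matrix with distinct entries and a cyclic permutation matrix do generate that algebra. For almost every $B_a$ we thus have $G_1=\{0\}$ or $G_1=\mathbb R^n$, and every $G_l$ has the same dimension as $G_1$. ∎
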